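# Second-order Accurate Posterior Sampling using SGD with Two Thirds of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) can be tuned, at any batch size, so that its stationary covariance matches that of a Bayesian posterior. Existing theory resolves the stationary distribution only to within $N^{-1/2}$ posterior standard deviations, where $N$ is the sample size. A Gaussian approximation is already that accurate. We compute the leading error exactly for regular, well-specified models of fixed dimension. For minibatches drawn without replacement, every batch fraction below one half gives skewness of the wrong sign, and SGD is less accurate than a Gaussian fitted to its own output. At batch size $2N/3$ the leading error vanishes in all such models simultaneously. The error then falls to $O(1/N)$, and this rate is sharp. We also prove lower bounds showing that injected noise and sampling with replacement cannot generally achieve the same effect with smaller batches at comparable cost. The main tool is a 2-Wasserstein expansion of the stationary law that is uniform in the batch size and allows discrete data.

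## 1 Introduction

Stochastic gradient methods with a fixed step size are often used as inexpensive approximate samplers. The usual way to tune SGD, or stochastic gradient Langevin dynamics (SGLD), is to match the stationary covariance to a statistical target. Mandt et al. (2017) and Negrea et al. (2022) derived such rules from diffusion limits, which require small batches.

Wang, Ding and Huggins (2026), henceforth WDH, removed that restriction. They replace each loss term by its quadratic expansion and find the exact stationary covariance of the resulting proxy chain. For a small scalar step size $\lambda$ and batch size $B$, they bound the Wasserstein error of the proxy by $O(\lambda/B)$. After tuning, this is $O(N^{-1/2})$ posterior standard deviations. Their procedure returns a step size for each $B$, so the batch size appears to be a purely computational choice.

However, tuning uses the mode and the Hessian, and these already give a Gaussian approximation with error of order $N^{-1/2}$. Whether the chain improves on that rate depends on the term that existing theory leaves as a remainder. We determine this term. Table 1 summarizes the outcome.

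**Table 1.** Leading 2-Wasserstein error relative to the posterior, in posterior standard deviations. Minibatches are drawn without replacement, and $e_N\asymp N^{-1/2}$ for a skewed posterior.

| Approach | Error | Skewness divided by posterior skewness |
|---|---|---|
| Best Gaussian | $e_N$ | $0$ |
| Tuned SGD, $B=o(N)$ | $\frac43e_N$ | $-\frac13$ |
| Tuned SGD, $B=N/10$ | $1.39\,e_N$ | $-0.39$ |
| **Tuned SGD, $B=2N/3$** | $O(1/N)$ | $1$ |

We make four contributions.

1. **(major)** We find the exact leading error of tuned SGD as a function of $B/N$. Its only zero is at $2/3$ (Theorem 4.1), which gives an explicit sampler with error $O(1/N)$ (Section 5).
2. **(major)** We prove a second-order expansion of the stationary law of SG(L)D. It requires neither a small step size nor a correct model (Section 4.1).
3. **(major)** We prove a lower bound over batch sizes, temperatures and both sampling schemes (Section 4.3).
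4. **(minor)** We compute the exact leading error of the WDH proxy (Section 4.2), and show that our $1/N$ rate cannot be improved (Section 6).

## 2 Background

### 2.1 Setting

Given data $y_1,\dots,y_N$, a negative log-likelihood $\ell$ and a negative log prior $\mathcal R$ on $\mathbb R^D$, put $\ell_n=\ell(y_n,\cdot)+\mathcal R/N$. An overline denotes the average over $n$. The loss $\mathcal L=\overline{\ell_n}$ has minimizer $\hat\theta$, and the posterior is $\Pi\propto e^{-N\mathcal L}$. We study the chain

$$\theta_t=\operatorname{proj}_\Theta\Big\{\theta_{t-1}-\frac{\Lambda}{B}\sum_{n\in S_t}\nabla\ell_n(\theta_{t-1})+(2\Lambda/\beta)^{1/2}\xi_t\Big\}.\tag{1}$$

Here $\Lambda$ is symmetric positive definite and the $\xi_t$ are independent standard Gaussian vectors. Each minibatch $S_t$ has size $1\le B\le N$ and is drawn afresh, with or without replacement. SGD is the case $\beta=\infty$. The projection onto a fixed neighborhood $\Theta$ of $\hat\theta$ lets us work with local assumptions, and it is rarely active (Remark 4.6).

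Write $\varepsilon=N^{-1/2}$, $f=B/N$, $w=N/\beta$, and

$$(u_2,u_3)=\begin{cases}\big(\frac{1-f}{f},\ \frac{(1-f)(1-2f)}{f^2}\big)&\text{without replacement},\\[2pt] \big(\frac1f,\ \frac1{f^2}\big)&\text{with replacement}.\end{cases}$$

Let $g_n=\nabla\ell_n(\hat\theta)$, $H_n=\nabla^2\ell_n(\hat\theta)$, $H=\overline{H_n}$ and $\mathcal I=\overline{g_ng_n^\top}$. Note that $\overline{g_n}=0$. Define three symmetric tensors by

$$T=\nabla^3\mathcal L(\hat\theta),\qquad \rho[z]^3=\overline{(g_n\cdot z)(z\cdot H_nz)},\qquad \gamma[z]^3=\overline{(g_n\cdot z)^3},$$

and let $(\operatorname{tr}T)_i=\sum_jT_{ijj}$.

### 2.2 Uncertainty Quantification

Tuning aims at a stationary covariance $V/N$. WDH discuss the *posterior target* $V=H^{-1}$ and the *sandwich target* $V=H^{-1}\mathcal IH^{-1}$. An affine change of parameter preserves the form of the SG(L)D step, so **we use coordinates in which $\hat\theta=0$ and $V=I$.** The posterior target then means $H=I$.

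In these coordinates, the tuning equation of WDH (their Proposition 4.2 and Theorem 4.3) reads

$$\Lambda H+H\Lambda=\Lambda(H^2+\mathcal C)\Lambda+2w\Lambda,\qquad \mathcal C=c_Nu_2\big\{\mathcal I+N^{-1}\overline{(H_n-H)^2}\big\},\tag{2}$$

where $c_N=N/(N-1)$ without replacement and $c_N=1$ with replacement.

All distributions below, including $\Pi$, are laws of $x=\sqrt N\theta$. The 2-Wasserstein distance $W_2$ is therefore measured in target standard deviations. We write $\pi_{\theta,t}$ for the law at time $t$ and $\pi_\theta$ for the stationary law.

## 3 Proxy Algorithms and Their Refinements

**Gaussian and quadratic proxies.** As the step size $\lambda$ tends to zero, the rescaled stationary law of SGD approaches a Gaussian. Z. Wang et al. (2026) obtained the rate $\sqrt\lambda$ up to a logarithm. Seo (2026) removed the logarithm and gave a matching example. Dieuleveut et al. (2020) expanded the stationary mean in $\lambda$. The WDH proxy, whose stationary law we denote by $\pi_\psi$, allows large steps but discards $T$. To our knowledge, no earlier result gives the $N^{-1/2}$ term when $B$ is proportional to $N$.

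**Higher-order approximations.** Modified integrators reduce the bias of SGLD as the step size tends to zero (Vollmer et al., 2016; Ye et al., 2026). Skew corrections of the Laplace approximation reach accuracy $1/N$, up to logarithms, by computing $T$ (Durante et al., 2023; Katsevich, 2023). Our sampler is ordinary preconditioned SGD with a step of order one, and it never computes $T$.

The closest precedent for a special sampling fraction is the second-order discussion of the jackknife histogram by Wu (1990). It also exploits the factor $1-2f$ in the skewness of a subsample mean.

**Techniques.** Seo (2026) uses a smooth initial law to regularize the noise and then appeals to contraction. Paulin and Whalley (2026) use related Gaussian convolution inequalities. We apply this principle to a single step from a skewed initial law. The transport calculation in Proposition 4.4 follows ideas of Rio (2011) and Davie (2014).

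## 4 A Second-order Analysis of Tuned SG(L)D

Fix $D$ and constants $C_0,\delta>0$. The radius $r$ below is any sufficiently small constant depending on these, and $N$ is sufficiently large. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $D,C_0,\delta,r$.

**(A)** $\Theta$ is the closed ball of radius $r$ about $0$. Each $\ell_n$ is $C^4$ on $\Theta$, and $\overline{L_n^4}\le C_0$, where $L_n=|g_n|+\max_{2\le j\le4}\sup_\Theta\|\nabla^j\ell_n\|$.

**(B)** The Bartlett identities hold up to sampling error:

$$\textbf{(B1)}\ \ \|H-I\|+\|\mathcal I-I\|\le C_0\varepsilon,\qquad\textbf{(B2)}\ \ \|3\rho-T-\gamma\|_F\le C_0\varepsilon.$$

**(C)** The posterior concentrates: $\int_{|x|>r\sqrt N}|x|^2\,d\Pi\le C_0N^{-2}$.

These are deterministic conditions on the data. The population versions of (B) follow by differentiating $\int e^{-\ell(y,\theta)}dy=1$ two and three times. Consider i.i.d. data from a regular model with a smooth positive prior and a $\sqrt N$-consistent mode. Suppose the first four derivatives of $\ell$ have a local envelope with six moments. By the central limit theorem, (A) and (B) then hold for either target with probability arbitrarily close to one, for large enough $C_0$. Given (A) and (B), condition (C) is automatic for convex $\mathcal L$.

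**Theorem 4.1.** *Assume (A)–(C). Run SGD without replacement, with $\Lambda$ solving (2). For every $B\ge1$ with $f\le1-\delta$ and $|f-\frac12|\ge\delta$,*

$$W_2(\pi_\theta,\Pi)=\bigg\{\frac{\chi(f)^2\|T\|_F^2}{18N}+\frac{\|H-I\|_F^2}{4}\bigg\}^{1/2}+O(N^{-1}),\qquad \chi(f)=\frac{4-6f}{3-6f+4f^2}.\tag{3}$$

*Without the restriction on $|f-\frac12|$, the distance is still at least $c$ times the leading term, minus $C/N$. For comparison,*

$$\inf_{G\ \mathrm{Gaussian}}W_2(G,\Pi)=\frac{\|T\|_F}{\sqrt{18N}}+O(N^{-1}).\tag{4}$$

*For the posterior target and $f$ as in (3), the Gaussian with the mean and covariance of $\pi_\theta$ attains (4).*

The second term in braces measures the gap between the chosen target and the posterior target, so it vanishes for the latter. Since $\chi(f)>1$ exactly when $f<1/2$, SGD with such batches loses to its own Gaussian fit. Since $\chi(2/3)=0$, two-thirds batches improve the error by a factor of order $\sqrt N$.

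### 4.1 Stationary Analysis

Let $\varphi$ be the density of $Z\sim\mathcal N(0,I)$. We identify a vector $m$, a symmetric matrix $\Omega$ and a symmetric tensor $K$ with the polynomial

$$k(z)=m\cdot z+\tfrac12z\cdot\Omega z+\tfrac16K[z]^3.$$

All such polynomials below have $O(1)$ coefficients. The corresponding Hermite polynomial $h_k(x)=\mathbb E\,k(x+iZ)$ satisfies $\mathbb E\,h_k(Z+z)=k(z)$. Define the probability measure

$$\nu_k(dx)\ \propto\ \{1+\varepsilon h_k(x)\}\,\varphi(x)\,\mathbf 1\{|x|\le\log N\}\,dx.$$

Up to $O(\varepsilon^2)$, it has mean $\varepsilon m$, covariance $I+\varepsilon\Omega$ and third cumulant $\varepsilon K$.

Put $A=I-\Lambda H$ and $\lambda=\|\Lambda\|$. Our expansion needs only stability and approximate tuning:

$$\delta N^{-2}\le\lambda\le C_0f,\qquad\|A\|\le1-\delta\lambda,\qquad\|AA^\top+u_2\Lambda\mathcal I\Lambda+2w\Lambda-I\|\le C_0\lambda/N.\tag{5}$$

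With $\zeta=\Lambda z$, define

$$b(z)=-\tfrac12\zeta\cdot\operatorname{tr}T-\tfrac12T[\zeta,A^\top z,A^\top z]+u_2\overline{(g_n\cdot\zeta)(\zeta\cdot H_nA^\top z)}-\tfrac16u_3\gamma[\zeta]^3.\tag{6}$$

**Theorem 4.2.** *Assume (A) and (5). The chain has a unique stationary law, and there is a unique polynomial $k$ of the form above with $k(z)-k(A^\top z)=b(z)$. It has $\Omega=0$.*

*(a) If $\|A^{-1}\|\le C_0$, then $W_2(\pi_\theta,\nu_k)\le C/N$. More generally,*

$$W_2^2(\pi_{\theta,t},\nu_k)\le e^{-c\lambda t}\,W_2^2(\pi_{\theta,0},\nu_k)+CN^{-2}.$$

*(b) Whether or not $A$ is invertible, every $k'$ satisfies $W_2(\pi_\theta,\nu_{k'})\ge c\lambda\varepsilon\|k-k'\|_*-C/N$, where*

$$\|k\|_*^2=|m|^2+\tfrac14\|\Omega\|_F^2+\tfrac1{18}\|K\|_F^2.$$

No non-lattice condition is imposed on the gradients, but invertibility cannot be dropped from (a). Take $\ell_n=(\theta-y_n)^2/2$, equally many $y_n=\pm1$, $\Lambda=1$ and $B=N/2$. Then $A=0$, and SGD without replacement lives on a grid of spacing $4\varepsilon$.

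**Proposition 4.3.** *Assume (A), (B1) and $1-f+w\ge\delta$. Suppose either that $w=0$, or that $H=I$ and $w\le1-1/N$. Then (2) has a unique positive definite solution, and it satisfies (5) with adjusted constants. Put $\lambda_0=2(1-w)/(1+u_2)$ and $a=1-\lambda_0$. Then $\Lambda=\lambda_0\{I+O(\varepsilon)\}$ and*

$$m=-\tfrac12\operatorname{tr}T+O(\varepsilon),\qquad K=\frac{6a\lambda_0u_2\,\rho-\lambda_0^2u_3\,\gamma-3a^2T}{1+a+a^2}+O(\varepsilon).\tag{7}$$

Formula (7) explains why one batch size can serve every model. For SGD without replacement, $a=1-2f$, $\lambda_0u_2=1+a$ and $\lambda_0^2u_3=2a(1+a)$. Hence

$$K=\frac{2a(1+a)(3\rho-\gamma)-3a^2T}{1+a+a^2}+O(\varepsilon).\tag{8}$$

The noise enters only through $3\rho-\gamma$, which the third Bartlett identity equates with $T$. Matching the whole skewness tensor thus reduces to one scalar equation.

### 4.2 Error Analysis

The next result converts cumulants into distances.

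**Proposition 4.4.** *For any $k$ and $k'$,*

$$W_2(\nu_k,\nu_{k'})=\varepsilon\|k-k'\|_*+O(N^{-1}).$$

*Under (A), (B1) and (C), we also have $W_2(\Pi,\nu_{k_\Pi})\le C/N$, where $k_\Pi=\big(-\frac12\operatorname{tr}T,\ (I-H)/\varepsilon,\ -T\big)$.*

The same tools give the error of the quadratic proxy.

**Corollary 4.5.** *Assume (A) and (B1), and let the algorithm and $f$ be as in (3). With $a=1-2f$,*

$$W_2(\pi_\theta,\pi_\psi)=\frac1{\sqrt N}\bigg\{\frac{|\operatorname{tr}T|^2}{4}+\frac{a^4\|T\|_F^2}{2(1+a+a^2)^2}\bigg\}^{1/2}+O(N^{-1}).$$

**Remark 4.6 (The projection).** Under (A) and (5), a chain started at $\hat\theta$ uses the projection within $t$ steps with probability at most $C\lambda t/N^2$.

Theorem 4.2 and Corollary 4.5 also hold with $\Theta=\mathbb R^D$ whenever the derivative bounds in (A) and the contraction (A.2) hold globally. This includes $D=1$ and small $f$, with strongly convex $\mathcal L$ and bounded derivatives of orders two to four. On the scale of $\theta$, the distance in Corollary 4.5 is then of order $1/N\asymp\lambda/B$ whenever $|T|\ge\delta$. The rate in Corollary 4.6 of WDH is therefore sharp.

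### 4.3 SGLD and Sampling with Replacement

One might hope that the temperature or the sampling scheme could move the cancellation to smaller batches. This fails as soon as $T$ and $\gamma$ are linearly independent.

**Theorem 4.7.** *Assume (A)–(C), and suppose $\|\alpha_1T+\alpha_2\gamma\|_F\ge\delta(|\alpha_1|+|\alpha_2|)$ for all real $\alpha_1,\alpha_2$. Tune (1) to the posterior target using (2), with $0\le w\le1-1/N$ and $1-f+w\ge\delta$. Then*

$$W_2(\pi_\theta,\Pi)\ge\frac{c\,(1-w)\,d(f,w)}{\sqrt N}-\frac CN,$$

*where $d(f,w)=|2-3f+4fw|+w(1-f)$ without replacement, and $d(f,w)=1$ with replacement.*

For $w\ge1$, equation (2) has no positive definite solution at this target. The only zeros of $d$ are $(f,w)=(2/3,0)$ and $(1,1/4)$. The second is a full-gradient Langevin chain, with no subsampling.

Away from these two points, error $O(1/N)$ forces $1-w=O(N^{-1/2})$. Then $\lambda=O(fN^{-1/2})$, so the relaxation time $1/\lambda$ of the linearized chain amounts to at least order $\sqrt N$ epochs. With two-thirds batches it is $O(1)$ epochs.

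## 5 A Procedure for Second-order Accurate Sampling

In the original coordinates the resulting method is explicit.

> **Algorithm 1: SGD with two-thirds batches.**
>
> **Step 1: Tuning.** Compute $\hat\theta$, $H$ and $\mathcal I$ from the full data. Set $B=\lfloor2N/3\rfloor$ and $\Lambda=4(2H+\mathcal I)^{-1}$.
>
> **Step 2: Sampling.** Starting from $\hat\theta$, run (1) with $\beta=\infty$, drawing each minibatch without replacement and projecting in the norm defined by $H$.

**Corollary 5.1.** *Under (A)–(C) for the posterior target, Algorithm 1 satisfies $W_2(\pi_{\theta,t},\Pi)\le C/N$ for all $t\ge C\log N$.*

The third Bartlett identity is essential. If (B2) is dropped, then (8) and Proposition 4.4 show that the stationary error is $\frac47\|3\rho-T-\gamma\|_F/\sqrt{18N}+O(1/N)$.

## 6 Examples

### 6.1 Poisson Counts

Let $\ell(y,\theta)=e^\theta-y\theta$, with true mean one. In the limit, $T=1$, $\rho=0$ and $\gamma=-1$, so the posterior skewness is asymptotically $-N^{-1/2}$. By (8), small-batch SGD has skewness $+\frac13N^{-1/2}$. At $f=2/3$, the nonlinear drift contributes $-\frac37N^{-1/2}$ and the minibatch noise contributes $-\frac47N^{-1/2}$. These add up to the posterior value.

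### 6.2 Normal Mean and Scale

Let $\ell(y,(\mu,s))=s+\frac12(y-\mu)^2e^{-2s}$, with true parameter $(0,0)$. Before rescaling the axes, the population tensors have $(T_{\mu\mu s},T_{sss})=(-2,-4)$ and $(\gamma_{\mu\mu s},\gamma_{sss})=(-2,-8)$. They are linearly independent, so this elementary model already meets the extra hypothesis of Theorem 4.7.

### 6.3 Normal Mean

**Proposition 6.1.** *Let the $y_n$ be i.i.d. $\mathcal N(\theta_\star,1)$, with $\ell_n=(\theta-y_n)^2/2$ and $\Theta=\mathbb R$. With probability tending to one, the stationary law of Algorithm 1 satisfies $W_2(\pi_\theta,\Pi)\ge c/N$.*

## 7 Conclusion

Once the covariance of SGD has been tuned, the batch size determines its skewness. Batch fractions below one half point the skewness in the wrong direction. The fraction $2/3$ reproduces the posterior skewness and lowers the error from order $N^{-1/2}$ to order $N^{-1}$.

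Our constants are for fixed dimension, and the tuning quantities are computed from the full data. The cancellation relies on the Bartlett identities, although Theorem 4.2 does not. We have not analyzed momentum or growing dimension.

## A Proofs from Main Text

Put $R=\log N$, $\mathbb B=\{|x|\le R\}$ and $\langle x\rangle=1+|x|$. Dot products on $\mathbb C^D$ are bilinear. A quantity is *negligible* if it is $O(N^{-p})$ for every fixed $p$.

Let $\nu_k^\circ$ be the signed measure with density $(1+\varepsilon h_k)\varphi$ on $\mathbb R^D$. It differs negligibly from $\nu_k$ in total variation, and its Laplace transform is $e^{z\cdot z/2}\{1+\varepsilon k(z)\}$.

We use three standard facts.

- A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). The Bernstein and Rosenthal inequalities therefore apply to both schemes.
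- $W_2^2(\mu,\mu')\le2\int|x|^2\,d|\mu-\mu'|$ (Villani, 2009, Theorem 6.15).
- If $\nu$ is $\alpha$-strongly log-concave on a convex set, then $W_2^2(\mu,\nu)\le(2/\alpha)\mathrm{KL}(\mu\|\nu)$. This is Talagrand's inequality (Otto and Villani, 2000).

**Lemma A.1.** *Let $N^{-4}\le\eta\le C\varepsilon^2$, and let $\mu$ be a probability measure with $O(1)$ fourth moment. Suppose $\mu$ differs negligibly in total variation from $p\mathbf 1_{\mathbb B}\,dx$, where*

$$|p-(1+\varepsilon h_k)\varphi|\le C\eta\langle x\rangle^C\varphi\quad\text{on }\mathbb B.$$

*Then $W_2(\mu,\nu_k)\le C\eta$.*

*Proof.* The function $p$ is positive on $\mathbb B$, and its integral there differs negligibly from one. Let $\mu'$ be its normalization. The second fact and Cauchy–Schwarz show that $W_2(\mu,\mu')$ is negligible.

The Hessian of $\log(1+\varepsilon h_k)$ is uniformly $o(1)$ on $\mathbb B$, so $\nu_k$ is $\frac12$-strongly log-concave. Hence

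$$W_2^2(\mu',\nu_k)\le4\,\mathrm{KL}(\mu'\|\nu_k)\le4\int\Big(\frac{d\mu'}{d\nu_k}-1\Big)^2d\nu_k\le C\eta^2.\qquad\square$$

**Lemma A.2.** *Let $c_1,\dots,c_N\in\mathbb C$ satisfy $\sum c_n=0$ and $\sum|c_n|^4\le s^4/N$, where $N^{-3}\le s\le N^{1/100}$. For either sampling scheme and every $1\le B\le N$,*

$$\mathbb E\,e^{\sum_{n\in S}c_n}=\exp\Big\{\frac{f^2u_2}2\sum c_n^2+\frac{f^3u_3}6\sum c_n^3+O\Big(\frac{f(s^2+s^4)}N\Big)\Big\}.$$

*Proof.* We have $\max|c_n|\le sN^{-1/4}$, $\sum|c_n|^2\le s^2$ and $\sum|c_n|\le s\sqrt N$. With replacement, the expectation is $\{1+N^{-1}\sum(e^{c_n}-1-c_n)\}^B$, and expanding its logarithm gives the claim.

Without replacement, the case $B=N$ is trivial. Replacing $S$ by its complement and $c_n$ by $-c_n$ if necessary, we may assume $f\le\frac12$. Let $\Phi(p)=\prod_n\{1+p(e^{c_n}-1)\}$. For complex $|p|\le2$,

$$\log\Phi(p)=\tfrac12p(1-p)\sum c_n^2+\tfrac16p(1-p)(1-2p)\sum c_n^3+O(|p|s^4/N).$$

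It therefore suffices to compare the expectation with $\Phi(f)$. Since $\log\Phi=O(s^2)$ on this disc, Cauchy's estimates give $|\Phi'(f)|\le Cs^2|\Phi(f)|$. They also give, for $|p-f|\le2N^{-1/5}$,

$$|\Phi(p)-\Phi(f)-\Phi'(f)(p-f)|\le C(s^2+s^4)\,|p-f|^2\,|\Phi(f)|.$$

Following Erdős and Rényi (1959), we condition independent Bernoulli$(f)$ indicators on having sum $B$. Put $q_t=1-f+fe^{it}$, $p_t=fe^{it}/q_t$ and $\varpi=\binom NBf^B(1-f)^{N-B}$. Stirling's formula gives $\varpi\ge cB^{-1/2}$, and

$$\mathbb E\,e^{\sum_Sc_n}=\frac1{2\pi\varpi}\int_{-\pi}^{\pi}e^{-iBt}q_t^N\,\Phi(p_t)\,dt.$$

Replacing $\Phi(p_t)$ by $1$ or by $p_t$ on the right gives exactly $1$ or $f$, respectively. Thus

$$\mathbb E\,e^{\sum_Sc_n}-\Phi(f)=\frac1{2\pi\varpi}\int_{-\pi}^\pi e^{-iBt}q_t^N\big\{\Phi(p_t)-\Phi(f)-\Phi'(f)(p_t-f)\big\}\,dt.$$

Note that $|q_t|\le e^{-cft^2}$. Where $f|t|\le N^{-1/5}$, we have $|p_t-f|\le2f|t|$. The contribution of this region, divided by $|\Phi(f)|$, is at most

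$$C(s^2+s^4)\sqrt B\,f^2\int t^2e^{-cBt^2}dt\le C(s^2+s^4)f/N.$$

Elsewhere $Nft^2\ge N^{3/5}$, and

$$|q_t^N\Phi(p_t)|=\prod_n|1-f+fe^{it+c_n}|\le e^{-cNft^2+Cs\sqrt N}\le e^{-c'N^{3/5}}.$$

The other two terms obey the same bound, because $|q_t(p_t-f)|\le2$. Since $|\Phi(f)|\ge e^{-Cs^2}$, this region has a negligible relative contribution. $\square$

### A.1 Proof of Theorem 4.2

Assumption (A) and (5) give

$$\lambda/B\le C\varepsilon^2,\qquad u_2\lambda^2+|u_3|\lambda^3\le C\lambda,\qquad w\le C,\qquad\max_nL_n\le CN^{1/4}.$$

Any polynomial $j$ of degree at most three with $j(0)=0$ equals $\sum_{i\ge0}(j-j\circ A^\top)\circ(A^\top)^i$. Therefore

$$\|j\|_*\le C\lambda^{-1}\|j-j\circ A^\top\|_*.\tag{A.1}$$

Since $b$ is odd and has $O(\lambda)$ coefficients, the solution $k=\sum_{i\ge0}b\circ(A^\top)^i$ is unique and odd, with $O(1)$ coefficients.

**Step 1: Coupling with a polynomial update.** Before projection, one step on the scale of $x$ is

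$$F(x)=x-\frac\varepsilon f\Lambda\sum_{n\in S}\nabla\ell_n(\varepsilon x)+(2w\Lambda)^{1/2}\xi.$$

Using the same $S$ and $\xi$, and an independent standard Gaussian $\xi'$, define

$$\tilde F(x)=Ax-\frac\varepsilon2\Lambda T[x,x]-\frac\varepsilon f\Lambda\sum_{n\in S}\{g_n+\varepsilon(H_n-H)x\}+(2w\Lambda)^{1/2}\xi+\lambda\varepsilon^2\xi'.$$

The last term serves only to justify Fourier inversion. We write $\mu F$ and $\mu\tilde F$ for the laws after one step from $\mu$.

For $x,y\in\Theta/\varepsilon$, we have $F(x)-F(y)=(I-\Lambda B^{-1}\sum_SJ_n)(x-y)$. Here $J_n$ is the average of $\nabla^2\ell_n$ along a segment in $\Theta$, so $\|J_n\|\le L_n$ and $\|\overline{J_n}-H\|\le Cr$. Separating mean and variance, and using that $r$ is small, we get

$$\mathbb E|F(x)-F(y)|^2\le\{(1-\delta\lambda+Cr\lambda)^2+C\lambda^2/B\}|x-y|^2\le(1-c\lambda)|x-y|^2.\tag{A.2}$$

Projection is nonexpansive, so the chain contracts $W_2$ and has a unique stationary law.

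For $y\in\mathbb B$, let $e(y)=F(y)-\tilde F(y)$. Taylor's theorem gives $|\mathbb E\,e(y)|\le C\lambda\varepsilon^2|y|^3$. The variance of $e(y)$ is at most $C\lambda^2\varepsilon^2|y|^4/B+D\lambda^2\varepsilon^4$. Hence $\mathbb E|e(y)|^2\le C\lambda\varepsilon^4\langle y\rangle^6$.

Also, $F(x)-F(y)-(x-y)$ has $L^2$ norm at most $C\lambda|x-y|$. It follows that

$$\big|\mathbb E[\{F(x)-F(y)\}\cdot e(y)]\big|\le C\lambda\varepsilon^2\langle y\rangle^3|x-y|.$$

Expand $\mathbb E|F(x)-\tilde F(y)|^2$, apply Young's inequality to this cross term, and integrate over an optimal coupling. For any $k'$ and any law $\mu$ on $\Theta/\varepsilon$, this gives

$$W_2^2(\mu F,\nu_{k'}\tilde F)\le(1-c\lambda)W_2^2(\mu,\nu_{k'})+C\lambda\varepsilon^4.\tag{A.3}$$

**Step 2: The transform after one step.** Let $M_{k'}$ be the Laplace transform of $\nu_{k'}^\circ\tilde F$. We claim that for complex $|z|\le R^3$,

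$$M_{k'}(z)=e^{z\cdot z/2}\big\{1+\varepsilon k'(A^\top z)+\varepsilon b(z)+O(\lambda\varepsilon^2\langle z\rangle^C)\big\}.\tag{A.4}$$

Write $\mathbb E\,e^{z\cdot\tilde F(x)}=e^{z\cdot Ax}\Psi(x)$. With $\zeta=\Lambda z$ and $c_n=-(\varepsilon/f)\,\zeta\cdot\{g_n+\varepsilon(H_n-H)x\}$, we have

$$\Psi(x)=\exp\Big\{-\frac\varepsilon2T[\zeta,x,x]+w\,z\cdot\zeta+\frac12\lambda^2\varepsilon^4z\cdot z\Big\}\ \mathbb E\,e^{\sum_Sc_n}.$$

This is an entire function of $x$. For complex $|x|\le1/\varepsilon$, Lemma A.2 applies with $s=C(\lambda/f)\langle z\rangle$, and its error term is $O(\lambda\varepsilon^2\langle z\rangle^4)$. For $|x|>1/\varepsilon$, we have $|\sum_Sc_n|\le CR^3N^{1/4}|x|=o(|x|^2)$. Thus $|\Psi(x)|\le\exp(CR^6+|x|^2/16)$ everywhere.

This bound lets us continue the Gaussian shift formula analytically to complex shifts:

$$M_{k'}(z)=e^{z\cdot AA^\top z/2}\ \mathbb E\big[\{(1+\varepsilon h_{k'})\Psi\}(Z+A^\top z)\big].$$

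The event $|Z|>R^4$ contributes at most $e^{-cR^8}$, even after division by $|e^{z\cdot z/2}|$. On its complement, Lemma A.2 and the last condition in (5) give, at $x=Z+A^\top z$,

$$e^{z\cdot AA^\top z/2}\Psi(x)=e^{z\cdot z/2}\exp\big\{\varepsilon b(z,x)+O(\lambda\varepsilon^2\langle z\rangle^C\langle x\rangle^C)\big\},$$

where

$$b(z,x)=-\tfrac12T[\zeta,x,x]+u_2\overline{(g_n\cdot\zeta)(\zeta\cdot H_nx)}-\tfrac16u_3\gamma[\zeta]^3.$$

The polynomial $b(z,x)$ has $O(\lambda)$ coefficients, and the exponent in braces is uniformly $o(1)$. Expand the exponential and multiply by $1+\varepsilon h_{k'}(x)$. The result is

$$1+\varepsilon h_{k'}(x)+\varepsilon b(z,x)+O(\lambda\varepsilon^2\langle z\rangle^C\langle x\rangle^C).$$

Taking expectations proves (A.4), because $\mathbb E\,b(z,Z+A^\top z)=b(z)$.

Since $\nu_{k'}\le2\varphi$, applying (A.4) to the zero polynomial also gives $\int e^{z\cdot y}\,(\nu_{k'}\tilde F)(dy)\le4e^{|z|^2/2}$ for real $|z|\le R$. Hence $\nu_{k'}\tilde F$ has $O(1)$ moments and negligible mass outside $\mathbb B$.

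**Step 3: The density after one step.** Assume now that $\|A^{-1}\|\le C_0$. Let $\mathcal E(z)=M_k(z)-e^{z\cdot z/2}\{1+\varepsilon k(z)\}$. By (A.4) and the equation defining $k$,

$$|\mathcal E(z)|\le C\lambda\varepsilon^2\langle z\rangle^C|e^{z\cdot z/2}|\qquad(|z|\le R^3).\tag{A.5}$$

To handle higher frequencies, condition on $S$. The linear part of $\tilde F$ is $A_S=A-\Lambda B^{-1}\sum_S(H_n-H)$. The summands are $O(N^{-3/4})$ and their variances sum to $O(1/N)$. By Bernstein's inequality, $\|A_S^{-1}\|\le2C_0$ outside an event of probability $Ce^{-cN^{3/4}}$.

For real $\omega$, put $v=A_S^\top\omega$ and $Q=\varepsilon T[\Lambda\omega,\cdot,\cdot]$. Then

$$\mathbb E\,e^{iv\cdot Z-iZ\cdot QZ/2}=\det(I+iQ)^{-1/2}\,e^{-v\cdot(I+iQ)^{-1}v/2}.$$

Here $|\det(I+iQ)|\ge1$, $\|(I+iQ)^{-1}\|\le1$ and $\operatorname{Re}(I+iQ)^{-1}=(I+Q^2)^{-1}$. The factor $1+\varepsilon h_k(Z)$ is obtained by differentiating at most three times in $v$, which costs $C\langle v\rangle^3$. If $\|A_S^{-1}\|\le2C_0$ and $|\omega|\ge R^2$, then

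$$v\cdot(I+Q^2)^{-1}v\ge\frac{c|\omega|^2}{1+\varepsilon^2|\omega|^2}\ge c'R^4.$$

Including the exceptional minibatches and the noise $\xi'$, we obtain

$$|M_k(i\omega)|\le C\langle\omega\rangle^3e^{-cR^4}e^{-\lambda^2\varepsilon^4|\omega|^2/2}\qquad(|\omega|\ge R^2).$$

So the integral of $|\mathcal E(i\omega)|$ outside the cube $\mathcal Q=[-R^2,R^2]^D$ is at most $N^Ce^{-cR^4}$. This is smaller than $\lambda\varepsilon^2\varphi(y)$ for every $y\in\mathbb B$.

Let $p$ be the density of $\nu_k^\circ\tilde F$. For $y\in\mathbb B$, Fourier inversion gives

$$p(y)-\{1+\varepsilon h_k(y)\}\varphi(y)=(2\pi)^{-D}\int\mathcal E(i\omega)e^{-i\omega\cdot y}\,d\omega.$$

On the cube, shift the contour from $i\mathcal Q$ to $y+i\mathcal Q$, one coordinate at a time. The side faces have $|\operatorname{Re}z|\le R$ and $|\operatorname{Im}z|\ge R^2$, so they contribute $O(e^{-cR^4})$ by (A.5). At $z=y+i\omega$ we have $|e^{z\cdot z/2-z\cdot y}|=e^{-|y|^2/2-|\omega|^2/2}$. Using (A.5) once more,

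$$|p(y)-\{1+\varepsilon h_k(y)\}\varphi(y)|\le C\lambda\varepsilon^2\langle y\rangle^C\varphi(y).$$

Lemma A.1 and the end of Step 2 now give

$$W_2(\nu_k\tilde F,\nu_k)\le C\lambda\varepsilon^2.\tag{A.6}$$

**Step 4: Part (a).** Put $d_t=W_2(\pi_{\theta,t},\nu_k)$. Projection is nonexpansive and fixes $\nu_k$. By (A.3) and (A.6),

$$d_{t+1}\le\{(1-c\lambda)d_t^2+C\lambda\varepsilon^4\}^{1/2}+C\lambda\varepsilon^2.$$

Young's inequality with weight $c\lambda/2$ gives $d_{t+1}^2\le(1-c\lambda/2)d_t^2+C\lambda\varepsilon^4$. Iterating proves (a).

**Step 5: Part (b).** Let $d=W_2(\pi_\theta,\nu_{k'})$. By (A.3), $W_2(\pi_\theta F,\nu_{k'}\tilde F)\le d+C\varepsilon^2$. Projection sends $\pi_\theta F$ to $\pi_\theta$ and moves only negligible mass of $\nu_{k'}\tilde F$. The characteristic functions of $\nu_{k'}\tilde F$ and $\nu_{k'}$ therefore differ by at most $2d+C\varepsilon^2$ on the unit ball.

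With $j=k-k'$, equation (A.4) shows that this difference is

$$\varepsilon e^{-|\omega|^2/2}\{j(i\omega)-j(iA^\top\omega)\}+O(\varepsilon^2).$$

Equivalence of norms on cubic polynomials and (A.1) prove (b). $\square$

### A.2 Proof of Proposition 4.3

In terms of $P=\Lambda^{-1}$, equation (2) is the Lyapunov equation

$$(H-wI)P+P(H-wI)=H^2+\mathcal C.$$

In both cases of the proposition, $H-wI=(1-w)\{I+O(\varepsilon)\}$. The right side is $(1+u_2)\{I+O(\varepsilon)\}$. Hence there is a unique solution, it is symmetric, and $P=\lambda_0^{-1}\{I+O(\varepsilon)\}$.

Since $\lambda_0\asymp f(1-w)$, the first condition in (5) holds. Equation (2) also says that $I-AA^\top=\Lambda\mathcal C\Lambda+2w\Lambda$. This gives the third condition, because $\mathcal C=u_2\{\mathcal I+O(1/N)\}$. It gives the second because

$$I-AA^\top\succeq c\lambda(\lambda_0u_2+w)I,\qquad\lambda_0u_2+w\ge(1-w)(1-f)+w\ge\delta/2.$$

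Finally, $A=aI+O(\lambda\varepsilon)$. Up to $O(\lambda\varepsilon)$ in its coefficients, (6) becomes

$$b(z)=\lambda_0\Big\{-\tfrac12z\cdot\operatorname{tr}T-\tfrac12a^2T[z]^3+a\lambda_0u_2\,\rho[z]^3-\tfrac16\lambda_0^2u_3\,\gamma[z]^3\Big\}.$$

We have $1-a=\lambda_0$ and $1-a^3=\lambda_0(1+a+a^2)$. The leading terms in (7) therefore solve $k-k\circ A^\top=b$ up to $O(\lambda\varepsilon)$. Now apply (A.1). $\square$

### A.3 Proof of Proposition 4.4

Write $h_{k'-k}=h^{(1)}+h^{(2)}+h^{(3)}$ by Hermite degree, and set $\phi=\sum_ih^{(i)}/i$. Then $x\cdot\nabla\phi-\Delta\phi=h_{k'-k}$. Gaussian integration by parts gives

$$\mathbb E|\nabla\phi(Z)|^2=\sum_i\mathbb E\,h^{(i)}(Z)^2/i=\|k'-k\|_*^2.$$

On $\mathbb B$, the map $U(x)=x+\varepsilon\nabla\phi(x)$ is the gradient of a strictly convex function. It is therefore injective, and it is an optimal transport from $\nu_k$ to its image. Its squared cost is $\varepsilon^2\|k'-k\|_*^2\{1+O(\varepsilon)\}$.

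Because $U$ moves points by $o(1)$, its range contains $\{|y|\le R-1\}$, and the image measure has negligible mass elsewhere. By change of variables, the image density on that set is

$$\varphi(y)\big\{1+\varepsilon(h_k+y\cdot\nabla\phi-\Delta\phi)(y)+O(\varepsilon^2\langle y\rangle^C)\big\}.$$

Lemma A.1 places the image within $C\varepsilon^2$ of $\nu_{k'}$. This proves the first claim.

By (C), conditioning $\Pi$ on $\Theta/\varepsilon$ changes it by $O(1/N)$ in $W_2$. On $\Theta$ we have $\nabla^2\mathcal L\succeq I/2$. The conditioned law thus has $O(1)$ moments and negligible mass outside $\mathbb B$. On $\mathbb B$, its density is proportional to

$$\varphi(x)\Big\{1-\tfrac12x\cdot(H-I)x-\tfrac\varepsilon6T[x]^3+O(\varepsilon^2\langle x\rangle^6)\Big\}.$$

Since $\mathbb E\,T[Z+z]^3=T[z]^3+3z\cdot\operatorname{tr}T$, the normalized density is $\varphi\{1+\varepsilon h_{k_\Pi}+O(\varepsilon^2\langle x\rangle^6)\}$. Lemma A.1 completes the proof. $\square$

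### A.4 Proof of Theorem 4.1 and Corollaries 4.5 and 5.1

By (8) and (B2), with $a=1-2f$,

$$K+T=\frac{1+3a}{1+a+a^2}\,T+O(\varepsilon)=\chi(f)T+O(\varepsilon).$$

Thus $k-k_\Pi=\big(0,\ (H-I)/\varepsilon,\ \chi(f)T\big)+O(\varepsilon)$. If $|f-\frac12|\ge\delta$, then $A^{-1}$ is bounded, so Theorem 4.2(a) and Proposition 4.4 give (3). The unrestricted lower bound follows from (3) when $f\le\frac14$. Otherwise $\lambda\ge c$, and it follows from Theorem 4.2(b).

By Lemma A.1, a Gaussian with mean $\varepsilon m$ and covariance $I+\varepsilon\Omega$, for bounded $m$ and $\Omega$, is within $C/N$ of $\nu_{(m,\Omega,0)}$. In particular $W_2(\mathcal N(0,I),\Pi)=O(\varepsilon)$, and every Gaussian at least as close to $\Pi$ has this form. Minimizing $\|(m,\Omega,0)-k_\Pi\|_*$ gives (4).

By Theorem 4.2(a), $\pi_\theta$ has mean $-\frac\varepsilon2\operatorname{tr}T+O(1/N)$ and covariance $I+O(1/N)$. When $H=I$, these are the minimizing values up to $O(1/N)$. This proves Theorem 4.1.

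For Corollary 4.5, the quadratic losses have the same $g_n$, $H_n$ and $\Lambda$, with $T$ replaced by zero. Subtract the two instances of (7), and apply Theorem 4.2(a) and Proposition 4.4.

For Corollary 5.1, we have $H=I$ and $u_2=\frac12+O(1/N)$. The matrix $\Lambda=4(2I+\mathcal I)^{-1}$ satisfies $AA^\top+\frac12\Lambda\mathcal I\Lambda=I$ and $A=-\frac13I+O(\varepsilon)$. So (5) holds, and the last paragraph of Section A.2 gives $k=k_\Pi+O(\varepsilon)$. Apply Theorem 4.2(a) and Proposition 4.4. $\square$

### A.5 Proof of Remark 4.6

For $x\in\Theta/\varepsilon$, the bounds in Step 1 give $|\mathbb EF(x)|\le(1-c\lambda)|x|$. Rosenthal's inequality gives

$$\mathbb E|F(x)-\mathbb EF(x)|^4\le C(\lambda^4N^2/B^2+w^2\lambda^2)\le C\lambda^2.$$

Therefore $\mathbb E|F(x)|^4\le(1-c\lambda)|x|^4+C\lambda|x|^2+C\lambda^2\le|x|^4+C'\lambda$. Stop the unprojected chain when it first leaves $\Theta/\varepsilon$. Markov's inequality bounds the probability of an exit by time $t$ by $C\lambda t/(r^4N^2)$.

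The proof of Theorem 4.2 uses the smallness of $r$ only to obtain (A.2), which justifies the unprojected version. In the stated one-dimensional case, the factor in (A.2) is at most $(1-\mu\lambda)^2+C\lambda^2/B$, where $\mu$ is the strong convexity constant. $\square$

### A.6 Proof of Theorem 4.7

Substitute (B2) into (7), and use $1+a-2a^2=\lambda_0(1+2a)$. This gives

$$K+T=\frac{\alpha_1T+\alpha_2\gamma}{1+a+a^2}+O(\varepsilon),\qquad\alpha_1=\lambda_0+4a(1-w),\qquad\alpha_2=\lambda_0(2au_2-\lambda_0u_3).$$

Without replacement, $\lambda_0=2f(1-w)$, so

$$\alpha_1=2(1-w)(2-3f+4fw),\qquad\alpha_2=4w(1-w)(1-f).$$

With replacement, $\lambda_0=2f(1-w)/(1+f)$, so

$$\alpha_1=\frac{2(1-w)(2-f+4fw)}{1+f}\ge1-w.$$

Since $1+a+a^2\le3$, both cases give $\|k-k_\Pi\|_*\ge c(1-w)d(f,w)-C\varepsilon$. If $|a|\ge\frac14$, apply Theorem 4.2(a). If $|a|<\frac14$, then $\lambda\ge c$, and we apply Theorem 4.2(b). In either case Proposition 4.4 completes the proof. $\square$

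### A.7 Proof of Proposition 6.1

Here $\Pi=\mathcal N(0,1)$. The stationary variable is $x=-(\varepsilon\Lambda/f)\sum_{i\ge0}A^iY_i$, where the $Y_i$ are independent copies of $Y=\sum_Sg_n$, and $A\to-\frac13$ in probability.

Let $p_j=\sum_ng_n^j$, and let $e_j$ be the probability that $j$ specified indices all lie in $S$. Expanding the powers of $Y$ and using $p_1=0$, we get

$$\mathbb EY^2=(e_1-e_2)p_2,\qquad\mathbb EY^4=(e_1-7e_2+12e_3-6e_4)p_4+3(e_2-2e_3+e_4)p_2^2.$$

Put $v=f(1-f)$. The coefficient of $p_4$ is $v(1-6v)+O(1/N)$, and

$$\frac{e_2-2e_3+e_4}{(e_1-e_2)^2}=\Big(1-\frac1B\Big)\Big(1-\frac1{N-B}\Big)\frac{N(N-1)}{(N-2)(N-3)}=1+\frac{4-1/v}N+O(N^{-2}).$$

Since $Np_4/p_2^2\to3$ in probability, the excess kurtosis of $Y$ is $\{-6+o_P(1)\}/N$. That of $x$ is $(1-A^2)/(1+A^2)$ times as large, so it equals $\{-\frac{24}5+o_P(1)\}/N$.

By the Rosenthal and Minkowski inequalities, $\mathbb E\,x^6\le C$ with probability tending to one. Under an optimal coupling, Cauchy–Schwarz then gives $|\mathbb E\,x^j-\mathbb EZ^j|\le CW_2(\pi_\theta,\Pi)$ for $j=2,4$. Since $\mathbb E\,x^2\to1$, the excess kurtosis of $x$ is at most $CW_2(\pi_\theta,\Pi)$ in absolute value. Hence $W_2(\pi_\theta,\Pi)\ge c/N$. $\square$
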